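\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}{\hspace*{5mm}}
\newcommand{\frameit}[1]{\begin{center}\fbox{\begin{minipage}{.92\columnwidth}#1\end{minipage}}\end{center}}

\begin{document}
\setlength{\parskip}{2mm}
\setlength{\parindent}{0pt}

\title{Stability and Acceleration from Any No-Regret Algorithm}
\author{Claude}
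\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimistic Mirror Descent is stable, and its regret scales with the error of a predictable process. Together these two properties give acceleration and fast convergence in games. Both are derived from a strongly convex regularizer. We show that a worst-case regret bound is enough. From black-box access to any learner with regret $\rho\sqrt T$, in any norm, we build in polynomial time a learner whose squared steps sum to $O(\rho^2\log^2T)$ on every sequence and whose regret is the optimistic one up to a factor $\sqrt{\log T}$. Every such learner therefore yields polylogarithmic individual regret in smooth convex games and an $O(\log T/T^2)$ method for smooth minimization. The construction extends to all polynomial rates and, on unit balls, to any learner that beats the trivial bound at a single horizon. This is an algorithmic counterpart of Pisier's renorming theorem.

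The regularizer itself cannot be recovered. In an oracle model we give problems in dimension $d$ that come with an $O(\sqrt T)$-regret learner, on which Follow the Regularized Leader suffers $\tilde\Omega(\sqrt{dT})$ for every efficiently computable regularizer fixed in advance. We also show that no efficient reduction avoids the factor $\sqrt{\log T}$.
\end{abstract}

\section{Introduction}

A worst-case regret bound describes an algorithm on its hardest input. It promises nothing better on easy inputs, and it allows the decisions to jump from one round to the next. Regret Matching$^+$, for example, has small regret and is known to be unstable \cite{RMplus}. Some of the main applications of online learning need more than a worst-case bound, and so they have been developed for particular families of algorithms.

We work with online linear optimization. On round $t=1,\ldots,T$ the learner is shown a guess $M_t$, picks $f_t$ from a convex set $\F$, observes Nature's move $x_t$ and pays $\inner{f_t,x_t}$. The guesses form the \emph{predictable process} of Rakhlin and Sridharan \cite{RS12} and may depend on the past in any way. Given a $1$-strongly convex regularizer with range $R_{\max}^2$, their Optimistic Mirror Descent satisfies
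\begin{align}\label{eq:omd}
\sum_{t=1}^T\inner{f_t-f^*,x_t}\le \frac{R_{\max}^2}{\eta}+c\,\eta\sum_{t=1}^T\|x_t-M_t\|_*^2-\frac{c'}{\eta}\sum_{t=2}^T\|f_t-f_{t-1}\|^2
\end{align}
for all $f^*\in\F$ and absolute constants $c,c'>0$. The first two terms are the bound of \cite{RS12}. The third expresses \emph{stability}. It has its roots in \cite{Nem04,Chiang12} and was put to use in \cite{RS13,SALS15}. With $M_t=x_{t-1}$, the inequality is called the RVU property. The last two terms cancel in smooth problems. This cancellation is behind accelerated optimization \cite{WA18,Kavis19} and fast convergence in games \cite{RS13,SALS15,Farina22,SPF25}.

The aim of \cite{RS12} was to find feasible methods for bounds whose existence had been proved non-constructively in \cite{RST11}. That aim was met for problems that come with a suitable regularizer, barrier or perturbation. We ask whether such an object is needed:
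\begin{center}
\emph{If a problem can be learned efficiently in the worst case, can \eqref{eq:omd} be achieved efficiently?}
\end{center}

\paragraph{The Information-Theoretic Answer} If computation is ignored, the answer is yes. A regret bound implies a martingale inequality, and Pisier's construction \cite{Pis75} turns that inequality into a uniformly convex function. This is the universality of Mirror Descent proved by Srebro, Sridharan and Tewari \cite{SST11}. Gatmiry, Schneider and Jegelka \cite{GSJ24} sharpened it and gave an algorithm that computes the regularizer in time $\exp(O(d^2\log d))$ in dimension $d$.

The efficient reductions we know of start from a stronger hypothesis. Cutkosky \cite{Cut19a} makes a learner optimistic if it works in a Hilbert space and its regret already scales as $(\sum_t\|x_t\|^2)^{1/2}$; see \cite{ZJCZ26} for a refinement. His bound has no stability term. A similar hypothesis gives acceleration for unconstrained problems in \cite{Cut19b}.

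\paragraph{The Computational Answer} Suppose only that some learner has worst-case regret $\rho\sqrt n$ after $n$ rounds. Using it as a black box, we obtain \eqref{eq:omd} with $O(\rho^2\log T)$ in place of $R_{\max}^2$, in any norm (Theorem~\ref{thm:rvu}). The number of calls is polynomial and does not depend on the dimension. A version with no learning rate (Theorem~\ref{thm:main}) satisfies, for all $x_t$ and $M_t$ of norm at most one,
\[
\mbox{regret}=O\Bigg(\rho\sqrt{\log T\,\Big(1+\sum_{t}\|x_t-M_t\|_*^2\Big)}\Bigg)
\qquad\mbox{and}\qquad
\sum_t\|f_t-f_{t-1}\|^2=O(\rho^2\log^2T).
\]
More generally, a learner with average regret $T^{-1/q}$ gives, up to logarithms, average regret $T^{-2/q}$ in smooth games and error $T^{-1-2/q}$ in smooth minimization. When $\F$ is the unit ball, any sublinear regret bound can first be improved to a polynomial one (Theorem~\ref{thm:weak}).

\paragraph{Interpreting the Results} One might expect the proof to extract a regularizer from the black box and then run Optimistic Mirror Descent. Theorem~\ref{thm:noreg} rules this out: with polynomially many queries, that route loses a factor of nearly $\sqrt d$. Thus the universality of Mirror Descent does not survive a limit on computation, while its guarantee \eqref{eq:omd} does. Our reduction has polynomial overhead. Where a good regularizer is at hand, it remains the cheaper choice.

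Section~\ref{sec:method} presents the reduction, and Section~\ref{sec:weak} treats learners with arbitrarily slow rates. Games and smooth optimization are the subject of Section~\ref{sec:examples}. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:doubling} removes the learning rate. Proofs not given in the text are in the Appendix.

\begin{remark}
We take the black box to be deterministic. If a randomized learner has the required bound in expectation on every fixed sequence, then its mean output is a deterministic learner with the same bound. The mean can be estimated by averaging fresh runs, polynomially many in $d$ and the inverse accuracy. An error of $\rho s^{-1/q}$ in the $s$-th output at most triples $\rho$ in Assumption~\ref{asm} below, so our upper bounds then hold with high probability.
\end{remark}

\paragraph{Notation:} We fix a norm $\|\cdot\|$ on $\reals^d$ and write $\X$ for the unit ball of its dual $\|\cdot\|_*$. The exponents $p\in(1,2]$ and $q\ge2$ satisfy $1/p+1/q=1$, so $(p-1)(q-1)=1$. We write $y_{1:n}$ for $y_1,\ldots,y_n$ and $(a)_+$ for $\max\{a,0\}$. Throughout, $T\ge2$, $\sigma_t=\|x_t-M_t\|_*$ and $\Delta_t=\|f_t-f_{t-1}\|$. Constants in $O(\cdot)$ are absolute.

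\section{Optimistic Methods Without a Regularizer}\label{sec:method}

Let $\F^*\subseteq\F$ be a nonempty set of comparators. Usually $\F^*=\F$. Allowing a smaller set covers improper learners, and our methods need no description of either set.

\begin{assumption}\label{asm}
The learner $\cA$ maps finite sequences in $\X$ to $\F$. For all $n$, all $y_{1:n}\in\X^n$ and all $f^*\in\F^*$,
\[
\sum_{s=1}^n\inner{\cA(y_{1:s-1})-f^*,y_s}\le\rho\,n^{1/p}.
\]
The diameter of $\F$ is at most $D=2\rho$.
\end{assumption}

When $\F^*=\F$, the diameter bound follows from the case $n=1$. Besides $\cA$, $\rho$ and $p$, we use an oracle that evaluates the two norms and, given $g$, returns a \emph{norming functional}, that is, some $u\in\X$ with $\inner{g,u}=\|g\|$. Arithmetic is taken to be exact.

\subsection{Buffered Copies}

Assumption~\ref{asm} charges a small input as much as a large one. We therefore collect small inputs and pass them on together. Thresholded batching of this kind appears in \cite{ZCP22}.

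\frameit{
\textbf{Buffered Copy}\\
Input: size $\delta>0$, a set of active rounds.\\
Start a fresh instance of $\cA$, with buffer $b=0$ and load $\mu=0$.\\
At $t=1,2,\ldots$\\
\ind Propose the current output $w_t$ of the instance and receive a vector $y_t$.\\
\ind Add $y_t$ to $b$ and $\|y_t\|_*$ to $\mu$.\\
\ind If $t$ is active and $\mu\ge2\delta$, pass $b/(4\delta)$ to the instance and reset $b=0$, $\mu=0$.
}

\begin{lemma}\label{lem:buffer}
Suppose that either every round is active and $\|y_t\|_*\le2\delta$ for all $t$, or every second round is active and $\|y_t\|_*\le\delta$ for all $t$. Then for all $\tau$, all $r>0$ and all $f^*\in\F^*$,
\[
\sum_{t=1}^\tau\Big(\inner{w_t-f^*,y_t}-r\|y_t\|_*\Big)\le2\delta D^qr^{1-q}.
\]
\end{lemma}

In words, a copy costs a fixed amount plus $r$ for each unit of loss that it receives.

\subsection{Choosing the Next Move}

We will run several copies. Copy $i$ has a size $\delta_i$, a radius $r_i$ and a current proposal $w^i$. It penalizes a move $f$ for being farther than $r_i$ from the proposal:
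\begin{align}\label{eq:pen}
P^i(f)=\delta_i\big(\|f-w^i\|-r_i\big)_+=\max_{\|z\|_*\le\delta_i}\Big\{\inner{f-w^i,z}-r_i\|z\|_*\Big\}.
\end{align}
The maximum is attained at $0$ or at $\delta_i$ times a norming functional of $f-w^i$. Our move approximately minimizes $\inner{f,M}+\sum_iP^i(f)$, where $M$ is the current guess. The black box can do this minimization too.

\frameit{
\textbf{Choice of a Move}\\
Input: guess $M$, triples $(w^i,\delta_i,r_i)$, accuracy $\varepsilon>0$.\\
Set $G=\|M\|_*+\sum_i\delta_i$ and $K=\lceil(G\rho/\varepsilon)^q\rceil$. Start a fresh instance of $\cA$.\\
For $k=1,\ldots,K$\\
\ind Let $v_k$ be the output of the instance, and let $z_k^i$ attain the maximum in \eqref{eq:pen} at $v_k$.\\
\ind Pass $(M+\sum_iz_k^i)/G$ to the instance.\\
Return $f=\frac1K\sum_kv_k$ and $\bar z^i=\frac1K\sum_kz_k^i$.
}

\begin{lemma}\label{lem:move}
The output satisfies $f\in\F$ and $\|\bar z^i\|_*\le\delta_i$, and for all $f^*\in\F^*$,
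\[
\inner{f-f^*,M}\le\varepsilon+\sum_i\Big(\inner{w^i-f^*,-\bar z^i}-r_i\|\bar z^i\|_*-P^i(f)\Big).
\]
\end{lemma}

Compare the two lemmas. If we send the fictitious loss $-\bar z^i$ to copy $i$, then Lemma~\ref{lem:move} refunds exactly the $r_i\|\bar z^i\|_*$ that Lemma~\ref{lem:buffer} charges for it. The predictable part of the sequence is thus absorbed at no cost, however large it is. The penalties $P^i(f)$ are left over as a gain.

\subsection{The Staggered Copies Algorithm}

We use three copies at each of $O(\log T)$ scales. One of them receives the prediction errors of its scale. The other two update on alternate rounds, so that between any two consecutive rounds one proposal stands still. A step much longer than the radius must then incur a penalty at one of its endpoints, and this produces the stability term. Set
\[
J=\lceil q^{-1}\log_2T\rceil,\qquad A=(6J+10)D^q,\qquad\mbox{so that}\qquad A^{1/q}=O\big(\rho(\log T)^{1/q}\big).
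\]

\frameit{
\textbf{Staggered Copies}\\
Input: horizon $T$, learning rate $\eta>0$.\\
For $j=0,\ldots,J$, start buffered copies $(j,0)$, $(j,1)$, $(j,2)$ with radius $r_j=D2^{-j}$ and size $\delta_j=r_j^{q-1}/\eta$. They are active on even rounds, odd rounds and all rounds, respectively.\\
At $t=1,\ldots,T$\\
\ind Run Choice of a Move on $M_t$ and the proposals $w_t^i$, with $\varepsilon=D^q/(\eta T)$, to get $f_t$ and $\bar z_t^i$.\\
\ind Predict $f_t$ and observe $x_t$. Set $y_t^i=-\bar z_t^i$ for every copy $i$.\\
\ind If $\sigma_t\le\delta_0$, let $j_t=\max\{j:\sigma_t\le\delta_j\}$ and add $x_t-M_t$ to $y_t^{(j_t,2)}$.\\
\ind Send $y_t^i$ to copy $i$, for every $i$.
}

\begin{theorem}\label{thm:rvu}
Under Assumption~\ref{asm}, for any vectors $x_t$ and $M_t$, any $\tau\le T$ and any $f^*\in\F^*$, the Staggered Copies algorithm satisfies
\[
\sum_{t=1}^\tau\inner{f_t-f^*,x_t}\le\frac A\eta+4\eta^{p-1}\sum_{t=1}^\tau\|x_t-M_t\|_*^p-\frac1{6^q\eta}\sum_{t=2}^\tau\|f_t-f_{t-1}\|^q .
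\]
On round $t$, Choice of a Move takes $K\le\lceil T^q(3+\eta D^{1-q}\|M_t\|_*)^q\rceil$ steps.
\end{theorem}

For $p=2$ this is \eqref{eq:omd}. The bound holds sequence by sequence, so Nature may be adaptive. The learning rate can be tuned online in a way that bounds the total movement unconditionally.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm} there is a deterministic algorithm such that, for any $x_t,M_t\in\X$ and any $f^*\in\F^*$,
\begin{align*}
\sum_{t=1}^T\inner{f_t-f^*,x_t}&\le36\,A^{1/q}\max\bigg\{1,\Big(\sum_{t=1}^T\|x_t-M_t\|_*^p\Big)^{1/p}\bigg\},\\
\sum_{t=2}^T\|f_t-f_{t-1}\|^q&\le19\cdot6^qA\,(2+\log_2T).
\end{align*}
Each round takes $(O(T\log T))^q$ steps of $\cA$, with $O(\log T)$ oracle calls and vector operations per step.
\end{theorem}

The algorithm and the proof are in Section~\ref{sec:doubling}.

\section{Methods for Weak Learners}\label{sec:weak}

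In this section $\F=\F^*$ is the unit ball of $\|\cdot\|$. Always playing $0$ guarantees regret $n$ after $n$ rounds. Call $\cW$ a \emph{$(\gamma,n_0)$-weak learner}, for $\gamma\in(0,1)$, if it does slightly better at the single horizon $n_0$:
\begin{align}\label{eq:weak}
\sum_{s=1}^{n_0}\inner{\cW(y_{1:s-1}),y_s}+\Big\|\sum_{s=1}^{n_0}y_s\Big\|_*\le(1-\gamma)n_0\qquad\mbox{for all }y_{1:n_0}\in\X^{n_0}.
\end{align}
Every no-regret algorithm satisfies this with $\gamma=1/2$ and some $n_0$. Pisier \cite{Pis75} showed that any nontrivial martingale inequality improves to a polynomial one, by grouping the increments into blocks repeatedly. The following method carries out the grouping online. Its return to the unit ball is the constraint-set reduction of Cutkosky and Orabona \cite{CO18}.

\frameit{
\textbf{Amplification of a Weak Learner}\\
Input: $(\gamma,n_0)$-weak learner $\cW$, horizon $n$.\\
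Set $\alpha=1-\gamma/2$, $k=\lceil2/\gamma\rceil$ and $s_\ell=(kn_0)^\ell$. Let $H$ be the largest integer with $s_H\le\alpha^Hn$.\\
Each level $\ell=0,\ldots,H-1$ keeps a buffer, a load, and an instance of $\cW$ with output $w_t^\ell$.\\
At $t=1,\ldots,n$\\
\ind Set $w_t=\sum_{\ell<H}\alpha^{H-1-\ell}w_t^\ell$. Predict $f_t=w_t/\max\{1,\|w_t\|\}$ and observe $x_t\in\X$.\\
\ind Let $u_t$ be a norming functional of $w_t$ if $\|w_t\|>1$, and $u_t=0$ otherwise.\\
\ind Send the item $y_t=(x_t+u_t)/2$ to level $0$.\\
When level $\ell<H$ receives an item\\
\ind Add the item to the buffer and its dual norm to the load.\\
\ind If the load is at least $(k-1)s_\ell$, pass $\mbox{buffer}/(ks_\ell)$ to $\cW$ and reset the buffer and load.\\
\ind After $n_0$ passes (an \emph{epoch}), send the sum of the epoch's items to level $\ell+1$ and restart $\cW$.
}

\begin{theorem}\label{thm:weak}
The method above, restarted with horizons $1,2,4,\ldots$, satisfies Assumption~\ref{asm} with
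\[
\rho=41\qquad\mbox{and}\qquad q=1+\frac2\gamma\ln\frac{3n_0}\gamma .
\]
\end{theorem}

Theorems~\ref{thm:rvu} and~\ref{thm:main} therefore apply to any weak learner, with exponents that depend on $\gamma$ and $n_0$ alone. The condition $\gamma>0$ cannot be dropped. On the cube $[-1,1]^T$, the moves $x_t=\pm e_t$ with random signs force expected regret $T$.

\section{Games and Smooth Optimization}\label{sec:examples}

\subsection{General-Sum Games}

Consider $m$ players. Player $i$ has a convex set $\F_i$ with its own norm, and a loss $\ell_i(f^1,\ldots,f^m)$ that is convex and differentiable in $f^i$. Assume that for all profiles $f$ and $g$,
\[
\|\nabla_i\ell_i(f)\|_*\le1,\qquad\|\nabla_i\ell_i(f)-\nabla_i\ell_i(g)\|_*\le L\sum_{k=1}^m\|f^k-g^k\|.
\]
On each round, player $i$ observes only $x_t^i=\nabla_i\ell_i(f_t)$.

\begin{corollary}\label{cor:games}
Suppose that each player has a learner satisfying Assumption~\ref{asm} with $\F^*=\F=\F_i$, and runs the algorithm of Theorem~\ref{thm:main} with $M_1^i=0$ and $M_t^i=x_{t-1}^i$. Then the regret of every player is
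\[
O\Big(\rho(\log T)^{1/q}+mL\rho^2\,T^{1-2/q}(\log T)^{3/q}\Big).
\]
\end{corollary}

For $p=2$ the regret is polylogarithmic, so the empirical play approaches the set of coarse correlated equilibria at rate $\tilde O(1/T)$. The players may start from different learners and need not know $L$ or $m$. If the others deviate, a player still has regret $O(\rho T^{1/p}(\log T)^{1/q})$. The polylogarithmic bounds of \cite{DFG21,Farina22,SPF25} concern regularized dynamics. What is new here is that any learner can serve as the starting point, and we have not optimized the power of the logarithm.

\subsection{Acceleration}

Let $\phi$ be convex and differentiable, with $\|\nabla\phi(f)-\nabla\phi(g)\|_*\le L\|f-g\|$ on $\F$. We use the averaging scheme of Cutkosky \cite{Cut19b} and Kavis et al.~\cite{Kavis19}. With $W_t=t(t+1)/2$ and any $f_0\in\F$, set
\[
\bar f_t=\frac1{W_t}\sum_{s=1}^tsf_s,\qquad
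\tilde f_t=\frac1{W_t}\Big(\sum_{s=1}^{t-1}sf_s+tf_{t-1}\Big),\qquad
M_t=t\nabla\phi(\tilde f_t),\qquad x_t=t\nabla\phi(\bar f_t).
\]

\begin{corollary}\label{cor:accel}
Run Staggered Copies on this sequence with $\eta=(A/T)^{1-2/q}/(48L)$. After $2T$ gradient evaluations, for all $f^*\in\F^*$,
\[
\phi(\bar f_T)-\phi(f^*)\le\frac{288\,LA^{2/q}}{T^{1+2/q}}=O\bigg(\frac{L\rho^2(\log T)^{2/q}}{T^{1+2/q}}\bigg).
\]
\end{corollary}

For $p=2$ this is Nesterov's rate up to one logarithm. For every $q$, the exponent $1+2/q$ is optimal on high-dimensional $\ell_q$ balls \cite{GN15}.

\section{Lower Bounds}\label{sec:lower}

A \emph{query} is one step of an instance of $\cA$, or one evaluation of $\|\cdot\|$ or $\|\cdot\|_*$ together with a maximizer in the opposite unit ball. Queries thus include membership and linear optimization for both balls. All other computation is free.

\subsection{No Regularizer Can Be Extracted}

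A \emph{sum-based method} is a procedure that takes $t$, a vector $Y$ and a random seed, makes at most $Q$ queries, and returns a point of $\F$. On round $t$ it is run on $Y=\sum_{s<t}x_s$, with the same seed in all rounds. Preprocessing is covered by this definition, since it can be repeated from the seed. The class contains Follow the Regularized Leader, lazy Mirror Descent and Follow the Perturbed Leader, with any time-varying regularizers or perturbations that are not fitted to the individual past moves.

\begin{theorem}\label{thm:noreg}
Let $\kappa,Q\ge1$, $T\ge400\kappa^2$ and $d\ge48\kappa^2\ln(QT)$. There is a family of norms on $\reals^d$, each with a learner that satisfies Assumption~\ref{asm} on the unit ball $\F=\F^*$ with $p=2$ and $\rho=9$, such that the following holds. Every sum-based method with $Q$ queries per round has expected regret at least $\kappa\sqrt T/4$ for some member of the family and some fixed sequence in $\X$.
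\end{theorem}

Follow the Regularized Leader with a $1$-strongly convex regularizer has regret at most $R_{\max}\sqrt{2T}$ \cite{Ora}. So any construction of regularizers whose update takes $Q$ queries must have $R_{\max}^2\ge\kappa^2/32$ on some member, and this can be of order $d/\log(Qd)$. On the same problems, Theorem~\ref{thm:rvu} gives \eqref{eq:omd} with $O(\log T)$ in place of $R_{\max}^2$.

The norms agree with the Euclidean norm except near one hidden direction. Hiding a direction from an oracle is a classical device, and an oracle lower bound for \emph{checking} strong convexity appears in \cite{GSJ24}. The additional ingredient here is a Gaussian sequence that is confined to a plane, although each of its moves after an initial stage is independent of the current sum.

\subsection{The Logarithmic Factor}

Let $H_T=\sum_{t=1}^T1/t$.

\begin{theorem}\label{thm:log}
Fix $p$, $T$ and $Q\ge1$. There is a norm in dimension $O(T^3\log(QT))$, with unit ball $\F$, for which the following holds. For every randomized algorithm that makes at most $Q$ queries in total, there are a comparator $f^*$, a learner satisfying Assumption~\ref{asm} with $\F^*=\{f^*\}$ and $\rho=6$, and a sequence in $\X$ with $M_t=0$, such that
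\[
\sum_{t=1}^T\|x_t\|_*^p=H_T\qquad\mbox{and}\qquad\En\sum_{t=1}^T\inner{f_t-f^*,x_t}\ge H_T-1 .
\]
\end{theorem}

The ratio of the regret to $(\sum_t\sigma_t^p)^{1/p}$ is of order $(\log T)^{1/q}$. Hence the factor $A^{1/q}$ in Theorem~\ref{thm:main} is optimal up to a constant, even among reductions that give up stability and may use time polynomial in $d$. The example uses $\F^*\ne\F$. We do not know whether efficient reductions need the factor when $p=2$ and $\F^*=\F$.

\section{A Doubling Trick for Regret and Movement}\label{sec:doubling}

The usual doubling trick halves $\eta$ when the prediction errors become large. We also halve it when the movement becomes large. In that case Theorem~\ref{thm:rvu} shows that the regret is negative enough to pay for the restart. The idea of slowing down when regret is very negative is due to Soleymani, Piliouras and Farina \cite{SPF25}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
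In phase $k=0,1,\ldots$, run a fresh instance of Staggered Copies with horizon $T$ and $\eta_k=2^{-k-1}A^{1/p}$. Let $E_k$ be the sum of $(\eta_k\sigma_t)^p$ over the rounds of the phase. Let $V_k$ be the sum of $(\Delta_t/6)^q$ over these rounds except the first. End the phase after the first round on which $E_k\ge A$ or $V_k\ge18A$, and let $N$ be the phase that contains round $T$.

Since $\sigma_t\le2$, a round adds at most $A$ to $E_k$, so $E_k\le2A$. Put $b_k=9A/\eta_k$. By Theorem~\ref{thm:rvu}, the regret of phase $k$ against $f^*$ is at most $b_k-V_k/\eta_k$. Call a phase $k<N$ \emph{mobile} if $V_k\ge18A$. The regret of a mobile phase is at most $-b_k=b_k-b_{k+1}$. The total regret is therefore at most the sum of $b_k$ over $k=0$ and over those $1\le k\le N$ for which phase $k-1$ is not mobile.

For an index of the second kind we have $E_{k-1}\ge A$, so $1/\eta_k\le2A^{-1/p}(\sum_t\sigma_t^p)^{1/p}$. Also $1/\eta_0=2A^{-1/p}$. Each $b_k$ in the sum is thus at most $18A^{1/q}\max\{1,(\sum_t\sigma_t^p)^{1/p}\}$. The $b_k$ double with $k$, so the sum is at most twice this amount. This proves the regret bound.

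Next we show that $2^k\le T$ for all $k<N$. If $E_k\ge A$, then $A\le T(2\eta_k)^p=TA2^{-kp}$. If phase $k$ is mobile, then its regret lies between $-DT$ and $-b_k=-18A^{1/q}2^k$, and $A^{1/q}\ge D$. The claim follows in both cases, so there are at most $2+\log_2T$ phases. Including the jump into its first round, a phase contributes at most $18A+2(D/6)^q\le19A$ to $\sum_t(\Delta_t/6)^q$. This proves the movement bound.

Finally, $\eta_kD^{1-q}\le6J+10$, so the running time follows from Theorem~\ref{thm:rvu}.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:buffer}}]
The load is below $2\delta$ at the start and after every active round. It grows by at most $2\delta$ up to and including the next active round. Hence $\|b\|_*\le\mu\le4\delta$ at all times, and every input passed to $\cA$ lies in $\X$.

Let $u_1,\ldots,u_n$ be the inputs passed in the first $\tau$ rounds, and let $b$ and $\mu$ be the final buffer and load. Write $b=4\delta\theta u_{n+1}$ with $\theta=\mu/(4\delta)\in[0,1]$ and $u_{n+1}\in\X$. Let $R_k$ be the regret of $\cA$ on $u_{1:k}$ against $f^*$. The proposal is constant while a buffer fills, so by concavity
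\[
\sum_{t=1}^\tau\inner{w_t-f^*,y_t}=4\delta\big((1-\theta)R_n+\theta R_{n+1}\big)\le4\delta\rho\,(n+\theta)^{1/p}.
\]
Put $a=\frac1{2\delta}\sum_{t\le\tau}\|y_t\|_*$. Each pass uses a load of at least $2\delta$, so $n+\theta\le a$, and the right side is at most $2\delta Da^{1/p}$. If $a^{1/q}\ge D/r$, then $Da^{1/p}\le ra$. Otherwise $Da^{1/p}\le D(D/r)^{q-1}$. In both cases $2\delta Da^{1/p}\le2\delta ra+2\delta D^qr^{1-q}$, which is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:move}}]
The first two claims follow from convexity. The inputs to the instance lie in $\X$, so Assumption~\ref{asm} gives
\[
\frac1K\sum_{k=1}^K\Big\langle v_k-f^*,\,M+\sum_iz_k^i\Big\rangle\le G\rho K^{-1/q}\le\varepsilon .
\]
By the choice of $z_k^i$,
\[
\inner{v_k-f^*,z_k^i}=P^i(v_k)+r_i\|z_k^i\|_*+\inner{w^i-f^*,z_k^i}.
\]
Substitute this above and apply Jensen's inequality to the convex functions $P^i$ and $\|\cdot\|_*$. We obtain
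\[
\inner{f-f^*,M}+\sum_i\Big(P^i(f)+r_i\|\bar z^i\|_*+\inner{w^i-f^*,\bar z^i}\Big)\le\varepsilon. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rvu}}]
Write $P_t^i$ for the value at $f_t$ of the penalty of copy $i$ on round $t$. Let $c_t=2r_{j_t}\sigma_t$ if $\sigma_t\le\delta_0$, and $c_t=D\sigma_t$ otherwise. We claim that
\begin{align}\label{eq:round}
\inner{f_t-f^*,x_t}\le\varepsilon+c_t+\sum_i\Big(\inner{w_t^i-f^*,y_t^i}-r_i\|y_t^i\|_*\Big)-\sum_{j=0}^J\Big(P_t^{(j,0)}+P_t^{(j,1)}\Big).
\end{align}
If $\sigma_t>\delta_0$, this follows from Lemma~\ref{lem:move}, the bound $\inner{f_t-f^*,x_t-M_t}\le D\sigma_t$, and the nonnegativity of the penalties. Otherwise let $i=(j_t,2)$. The vector $x_t-M_t$ is feasible in \eqref{eq:pen} for this copy, so
\[
\inner{f_t-f^*,x_t-M_t}\le P_t^i+r_i\sigma_t+\inner{w_t^i-f^*,x_t-M_t}.
\]
Add this to Lemma~\ref{lem:move}. The term $P_t^i$ cancels, and $\|\bar z_t^i\|_*\ge\|y_t^i\|_*-\sigma_t$ gives \eqref{eq:round}. We now sum \eqref{eq:round} over $t\le\tau$ and bound each part.

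\emph{The errors.} Note that $r_j=(\eta\delta_j)^{p-1}$. If $\sigma_t>\delta_0$, then $D=r_0\le(\eta\sigma_t)^{p-1}$. If $j_t<J$, then $\sigma_t>\delta_{j_t+1}$, so $r_{j_t}=2r_{j_t+1}\le2(\eta\sigma_t)^{p-1}$. If $j_t=J$, then $c_t\le2r_J\delta_J=2r_J^q/\eta$, and $r_J^q\le D^q/T$. In all three cases
\[
c_t\le4\eta^{p-1}\sigma_t^p+\frac{2D^q}{\eta T}.
\]

\emph{The copies.} Copy $(j,2)$ receives vectors of norm at most $2\delta_j$, and copies $(j,0)$ and $(j,1)$ receive vectors of norm at most $\delta_j$. By Lemma~\ref{lem:buffer} with $r=r_j$, each of the $3(J+1)$ copies contributes at most $2\delta_jD^qr_j^{1-q}=2D^q/\eta$ in total.

\emph{The penalties.} Fix $2\le t\le\tau$ and let $a=t\bmod2$. Copy $(j,a)$ is not active on round $t-1$, so it makes the same proposal on rounds $t-1$ and $t$. By the triangle inequality,
\begin{align}\label{eq:stagger}
P_{t-1}^{(j,a)}+P_t^{(j,a)}\ge\delta_j(\Delta_t-2r_j).
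\end{align}
If $\Delta_t\ge3r_J$, take the smallest $j$ with $3r_j\le\Delta_t$. Since $\Delta_t\le r_0$, we have $j\ge1$, and so $6r_j>\Delta_t$. The right side of \eqref{eq:stagger} is then at least $\delta_jr_j=r_j^q/\eta\ge(\Delta_t/6)^q/\eta$. If $\Delta_t<3r_J$, then $(\Delta_t/6)^q\le D^q/T$. No penalty appears in \eqref{eq:stagger} for two values of $t$, because consecutive values use copies of opposite parity. Therefore
\[
\sum_{t=1}^\tau\sum_{j=0}^J\Big(P_t^{(j,0)}+P_t^{(j,1)}\Big)\ge\frac1\eta\sum_{t=2}^\tau(\Delta_t/6)^q-\frac{D^q}\eta .
\]
Together with $\tau\varepsilon\le D^q/\eta$, the constant terms add up to $(1+2+6(J+1)+1)D^q/\eta=A/\eta$. This proves the inequality. The bound on $K$ follows from $G\le\|M_t\|_*+6D^{q-1}/\eta$ and $\rho/\varepsilon=\eta TD^{1-q}/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weak}}]
Fix the horizon $n$ and stop after any number of rounds up to $n$. Each item of level $\ell$ is the sum of the $y_t$ over an interval of rounds. The output $w_t^\ell$ is constant on that interval, since it changes only when an item arrives. By induction on $\ell$, the items of level $\ell$ have dual norm at most $s_\ell$ and the load of level $\ell$ never exceeds $ks_\ell$. So all inputs to $\cW$ lie in $\X$.

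For the analysis, we close the levels in the order $0,1,\ldots,H-1$. Level $\ell$ adds the closing item from level $\ell-1$ (none if $\ell=0$) to its buffer. It then passes the buffer to $\cW$ whatever the load is, pads the epoch with zero inputs, and sends the sum of the epoch to level $\ell+1$ as the closing item. The bounds on norms and loads remain valid, and now the items of each level partition the rounds. Let $S_\ell$ be the sum of the dual norms of the items sent to level $\ell$. Then $S_0\le n$ and $S_H\ge\|\sum_ty_t\|_*$.

Consider an epoch of level $\ell$ whose items sum to $Y$. Multiplying \eqref{eq:weak} by $ks_\ell$ shows that the sum of $\inner{w_t^\ell,y_t}$ over its rounds is at most $(1-\gamma)s_{\ell+1}-\|Y\|_*$. In every epoch but the closing one, the norms of the items add up to at least $n_0(k-1)s_\ell\ge\alpha s_{\ell+1}$. Since $1-\gamma\le\alpha^2$, summing over the epochs gives
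\[
\sum_t\inner{w_t^\ell,y_t}\le\alpha S_\ell-S_{\ell+1}+s_{\ell+1}.
\]
Multiply by $\alpha^{H-1-\ell}$ and sum over $\ell$. The terms $S_\ell$ telescope, and $s_1+\dots+s_H\le2s_H$. Hence, for all $f^*\in\F$,
\[
\sum_t\inner{w_t-f^*,y_t}\le\alpha^Hn+2s_H\le3\alpha^Hn .
\]
The choice of $q$ gives $\alpha^{-(q-1)}\ge e^{(q-1)\gamma/2}=3n_0/\gamma\ge kn_0$. By the maximality of $H$, we get $n<(kn_0/\alpha)^{H+1}\le\alpha^{-q(H+1)}$. Thus $\alpha^H\le2n^{-1/q}$, and the last display is at most $6n^{1/p}$.

To pass from $w_t$ to $f_t$, note that $\|f_t-w_t\|=(\|w_t\|-1)_+\le\inner{w_t-f^*,u_t}$. It follows that
\[
\inner{f_t-f^*,x_t}\le\inner{w_t-f^*,x_t+u_t}=2\inner{w_t-f^*,y_t},
\]
so a run with horizon $n$ has regret at most $12n^{1/p}$. With restarts, the regret after $n$ rounds is at most $12\sum_{2^i\le n}2^{i/p}\le12n^{1/p}/(1-2^{-1/2})\le41n^{1/p}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:games}}]
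By convexity it is enough to bound the regret for the linear losses $x_t^i$. We have $\sigma_1^i\le1$, and $\sigma_t^i\le L\sum_k\|f_t^k-f_{t-1}^k\|$ for $t\ge2$. The inequalities of H\"older and Minkowski, with the movement bound of Theorem~\ref{thm:main}, give
\[
\Big(\sum_{t=1}^T(\sigma_t^i)^p\Big)^{1/p}\le1+T^{1/p-1/q}L\sum_{k=1}^m\Big(\sum_{t=2}^T\|f_t^k-f_{t-1}^k\|^q\Big)^{1/q}
=1+O\Big(mL\rho\,T^{1-2/q}(\log T)^{2/q}\Big).
\]
Substitute this in the regret bound of the same theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:accel}}]
We have $t(f_t-f^*)=t(\bar f_t-f^*)+W_{t-1}(\bar f_t-\bar f_{t-1})$, where $W_0=0$ and $\bar f_0=f_0$. By convexity,
\[
\inner{f_t-f^*,x_t}\ge W_t\big(\phi(\bar f_t)-\phi(f^*)\big)-W_{t-1}\big(\phi(\bar f_{t-1})-\phi(f^*)\big).
\]
So the regret is at least $W_T(\phi(\bar f_T)-\phi(f^*))$. Smoothness gives $\sigma_t\le Lt^2\Delta_t/W_t\le2L\Delta_t$. Put $a=(A/T)^{1/q}$, so that $\eta=a^{q-2}/(48L)$. Since $(q-1)p=q$,
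\[
4(\eta\sigma_t)^p\le\big(a^{q-2}\Delta_t/6\big)^p\le\max\{a,\Delta_t/6\}^q\le a^q+(\Delta_t/6)^q .
\]
By Theorem~\ref{thm:rvu}, the regret is at most $(A+Ta^q+(\Delta_1/6)^q)/\eta\le3A/\eta$. Divide by $W_T\ge T^2/2$.
\end{proof}

The last two proofs use two standard facts about losses of norm at most one in a Hilbert space \cite{Ora,Haz}. First, let $h(s,Y)=-Y/\max\{\|Y\|_2,\sqrt s\}$. Playing $h(s,y_1+\dots+y_{s-1})$ at step $s$ gives regret at most $2\sqrt n$ against the unit ball, for every $n$. Second, projected gradient descent with decreasing steps has regret at most $\frac32B\sqrt n$, for every $n$, on a closed convex set of diameter $B$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:noreg}}]
\emph{The family.} For $v\in\reals^d$, let $\|f\|_v=\max\{\|f\|_2,\kappa|\inner{f,v}|\}$ and let $\F_v$ be its unit ball. The dual ball $\X_v$ is the convex hull of the Euclidean unit ball and $\pm\kappa v$. Call a vector $u$ \emph{ordinary} if $\kappa|\inner{u,v}|\le\|u\|_2$. Both norms of an ordinary $u$ equal $\|u\|_2$, and $u/\|u\|_2$ is a maximizer in both balls. We let the oracle return this maximizer, or $0$ if $u=0$.

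The learner $\cA_v$ plays $h(s,y_1+\dots+y_{s-1})$ as long as all earlier inputs and their partial sums are ordinary. These outputs lie in $\F_v$, and these inputs have Euclidean norm at most one. After the first exception, it starts projected gradient descent on $\F_v$ in the Hilbert norm $(\|f\|_2^2+\kappa^2\inner{f,v}^2)^{1/2}$, which lies between $\|f\|_v$ and $\sqrt2\|f\|_v$. The exceptional step costs at most $2$, so the regret is at most $2\sqrt n+2+3\sqrt{2n}\le9\sqrt n$.

Each query introduces at most two vectors: its argument and, for $\cA_v$, the new partial sum. As long as all these vectors are ordinary, the answers are the same as for $v=0$.

\emph{The sequence.} Let $g$ and $v$ be independent $N(0,I/d)$ vectors, and put $\beta=\kappa/4$ and $t_0=\lceil4\kappa^2\rceil$. Define $(a_t,b_t)=\frac t{t_0}(\kappa^2,\beta)$ for $0\le t\le t_0$, and
\[
a_t=a_{t-1}+\frac{2\beta^2}{a_{t-1}},\qquad b_t=-b_{t-1}\qquad\mbox{for }t>t_0 .
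\]
Let $Y_t=a_tg+b_tv$ and $x_t=Y_t-Y_{t-1}$. We have $|a_t-a_{t-1}|\le1/4$ and $|b_t-b_{t-1}|\le\kappa/2$, so $x_t\in\X_v$ whenever $\|g\|_2\le2$. Nature plays $x_{1:T}$ in that case and plays zeros otherwise. We use three properties of the construction.
\begin{enumerate}
\item[(i)] For $t>t_0$, $a_{t-1}(a_t-a_{t-1})+b_{t-1}(b_t-b_{t-1})=0$. Hence the Gaussian vectors $x_t$ and $Y_{t-1}$ are independent.
\item[(ii)] For $t>t_0$, $a_t^2\ge a_{t-1}^2+4\beta^2$. Hence $a_T\ge\frac\kappa2\sqrt{T-t_0}$.
\item[(iii)] For all $t\ge1$, $|b_t|/a_t\le1/(4\kappa)$.
\end{enumerate}

\emph{The method does not find $v$.} Let $f_t^0$ be the output of the method on $(t,Y_{t-1})$ when its queries are answered as for $v=0$. This run depends only on $Y_{t-1}$ and the seed, and $\|f_t^0\|_2\le1$. Let $\cE$ be the event that $\|g\|_2\le2$, that all vectors introduced in these $T$ runs are ordinary, and that $Y_T$ is ordinary.

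For $t\ge1$ we can write $v=\frac{b_t}{a_t^2+b_t^2}Y_t+\xi_t$, where $\xi_t$ is a centered Gaussian vector independent of $Y_t$ with covariance at most $I/d$. For $t=0$, take $\xi_0=v$ and omit the first term. An $N(0,I/d)$ vector has Euclidean norm above $2$ with probability at most $e^{-d/2}$. So by (iii), the first term has norm at most $1/(2\kappa)$ except with that probability. For any unit vector $u$ determined by $Y_t$ and the seed, $\Prob(|\inner{u,\xi_t}|>1/(2\kappa))\le2e^{-d/(8\kappa^2)}$. A union bound gives
\[
\Prob(\cE^c)\le e^{-d/2}+(T+1)\big(e^{-d/2}+4Qe^{-d/(8\kappa^2)}\big)\le11\,QT\,(QT)^{-6}\le T^{-4}.
\]

\emph{The regret.} On $\cE$, induction over the queries shows that the method plays $f_t^0$ on every round. The best point of $\F_v$ then has loss $-\|Y_T\|_2$, so the regret equals
\[
Z=\sum_{t=1}^T\inner{f_t^0,x_t}+\|Y_T\|_2 .
\]
By (i), the terms with $t>t_0$ have mean zero. The earlier terms have total mean at least $-\En\|Y_{t_0}\|_2\ge-2\kappa^2$. Also $\En\|Y_T\|_2\ge\En\|Y_T\|_1/\sqrt d\ge\sqrt{2/\pi}\,a_T$. Using (ii), $t_0\le T/80$ and $\kappa\le\sqrt T/20$, we get $\En Z\ge0.29\,\kappa\sqrt T$.

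The regret is never below $-2T$. Moreover, $|Z|\le2\sum_t\|x_t\|_2$ gives $(\En Z^2)^{1/2}\le2T\kappa$. By the Cauchy--Schwarz inequality, the expected regret is at least
\[
\En Z-2T\kappa\sqrt{\Prob(\cE^c)}-2T\,\Prob(\cE^c)\ge\kappa\sqrt T/4 .
\]
Some fixed pair $(g,v)$ attains at least this average.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:log}}]
Split the coordinates into $T$ blocks of size $m=\lceil2T^2\ln(4QT)\rceil$, and write $f[k]$ for block $k$ of $f$. Let $\|f\|=\max_k\|f[k]\|_2$, so that $\|y\|_*=\sum_k\|y[k]\|_2$. Draw $v_1,\ldots,v_T$ independently and uniformly from the unit sphere of $\reals^m$, and set $f^*[k]=k^{-1/q}v_k$.

\emph{The learner.} For inputs $y_s$ with partial sums $Y_s$, let $\tau_k$ be the first $s$ for which $|\inner{v_k,Y_s[k]}|>\|Y_s[k]\|_2/T$. In block $k$, the learner outputs $h(s,Y_{s-1}[k])/T$ at steps $s\le\tau_k$ and $f^*[k]$ afterwards.

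Fix $n$ and $k$, and let $s=\min\{n,\tau_k-1\}$. Over the first $s$ steps, the learner's loss in block $k$ is at most $(2\sqrt n-\|Y_s[k]\|_2)/T$, and the comparator's loss is at least $-\|Y_s[k]\|_2/T$. These steps thus contribute at most $2\sqrt n/T$ to the regret. Let $c_k=\|y_{\tau_k}[k]\|_2$ if $\tau_k\le n$, and $c_k=0$ otherwise. Step $\tau_k$ contributes at most $(1/T+k^{-1/q})c_k\le2k^{-1/q}c_k$, and later steps contribute nothing. Since $c_k\le1$ and $\sum_kc_k\le n$, the total regret is at most
\[
2\sqrt n+2\sum_{k=1}^nk^{-1/q}\le2\sqrt n+2p\,n^{1/p}\le6n^{1/p}.
\]
The diameter of $\F$ is $2$, so Assumption~\ref{asm} holds.

\emph{The sequence.} Let $x_t$ equal $-t^{-1/p}v_t$ in block $t$ and zero elsewhere. Then $\sum_t\|x_t\|_*^p=H_T$, and the comparator's loss is $-H_T$.

Fix $t$ and run the algorithm up to its $t$-th move with a modified learner that behaves as if $\tau_t=\infty$. Call this move $f_t^0$. If the run exceeds $Q$ queries or fails to return a point of $\F$, stop it and set $f_t^0=0$. The modified run does not depend on $v_t$, so $\En\inner{f_t^0,x_t}=0$. It agrees with the true run unless one of its at most $Q$ partial sums meets the condition that defines $\tau_t$. By concentration on the sphere, this has probability at most $2Qe^{-m/(2T^2)}\le1/(2T)$. As $|\inner{f_t-f_t^0,x_t}|\le2$, we get $\En\inner{f_t,x_t}\ge-1/T$. The expected regret is therefore at least $H_T-1$, and some fixed choice of $v_{1:T}$ attains at least this value.
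\end{proof}

\end{document}
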